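# On the Price of Changing the Temperature in Regularized Policy Iteration Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularized dynamic programming is often run with a temperature that varies over the iterations. Smirnova and Dohmatob bounded the resulting error by treating the regularizer as an approximation error. We determine how far their bound can be improved. For every temperature schedule, evaluation depth $m$ and number of iterations, we compute the exact worst-case regret and value error that regularization causes in modified policy iteration (MPI). The regret does not depend on $m$. Each increase of the temperature is charged an extra factor of the horizon $H=1/(1-\gamma)$, so an oscillating schedule can lose order $H^2$ where a constant one loses order $H$. We then draw the temperatures independently at random, so that the environment cannot be tuned to their sequence. Here the depth matters. On environments of size polynomial in $H$, and up to logarithmic factors, the worst-case long-run regret is $H^{3/2}$ for soft value iteration and $H^2$ for every $m\ge2$.

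## 1 Introduction

Regularized MPI [2] alternates a softened greedy step with $m$ steps of regularized policy evaluation. It includes soft value iteration ($m=1$) and soft policy iteration ($m=\infty$). If the regularizer is fixed and has range $\lambda$, the limiting policy loses at most $H\lambda$ in the original problem [2]. In practice the temperature is annealed, or adjusted from noisy data as in soft actor-critic [7]. In the second case it can move in both directions.

Smirnova and Dohmatob [1] analysed time-varying regularizers by a reduction to approximate MPI [3]. If the regularizer at iteration $t$ is bounded by $\lambda_t$, their Theorem 2 gives, up to the convention for indices,

$$
\|V_N-V^*\|_\infty\le 2H\big(1+(1-\gamma^m)H\big)\sum_t\gamma^{N-t}\lambda_t+2H\gamma^N\|V_0-V^*\|_\infty. \tag{1}
$$

The performance bound of approximate MPI is tight when an adversary chooses an error for each state and each iteration [4, 5, 6]. A temperature schedule is much more constrained. It is one number per iteration, shared by all states, and the greedy step is exact for the regularized objective. The known examples therefore do not tell us which factors of $H$ in (1) are necessary.

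### 1.1 Summary of main contributions

1. We bound the regret and the value error in terms of the variation of the schedule (Theorem 1). For nonincreasing schedules, the factor of order $H\min(m,H)$ in front of the sum in (1) disappears.
2. We prove a matching lower bound, including the constant, for every schedule, every $m$ and every $N\ge2$ (Theorem 2). Started from $V^*$, and with $\lambda_0=0$, the scheme has worst-case regret exactly
$$
\sum_{t=1}^N\gamma^{N-t}\Big(\lambda_t+\frac{\gamma}{1-\gamma}(\lambda_t-\lambda_{t-1})_+\Big).
$$
3. For i.i.d. temperatures, we show that the horizon exponent of the regret is $3/2$ when $m=1$ and $2$ when $m\ge2$ (Theorem 3). A single additional evaluation step makes random fluctuations as harmful as the worst schedule.

**Paper organisation.** Section 2 fixes the notation. Section 3 states the results, and Section 4 evaluates them on specific schedules. Section 5 compares them with earlier work. The proofs are in Appendix A.

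## 2 Preliminaries

### 2.1 Notations and terminology

We consider finite Markov decision processes (MDPs) with real rewards $r$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. There are $S$ states, each with at most $A$ actions.

Our examples use different numbers of actions at different states. To obtain a common action set, add actions with reward $-B$. For fixed $N$, their effect on the first $N$ iterates and on their regret vanishes as $B\to\infty$.

We write $Q_V=r+\gamma PV$ and $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$, and we set $\mathcal T^*=\max_\pi\mathcal T^\pi$. The values $V^\pi$ and $V^*$ are always unregularized. The Shannon entropy is denoted by $\mathrm{Ent}$, and $x_+=\max(x,0)$.

### 2.2 Regularized policy-iteration schemes

**Regularized MPI (reg-MPI).** Let $h$ be a continuous concave function of the action distribution with values in $[0,1]$, applied state by state. For weights $\lambda_t>0$, define

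$$
\mathcal T_t^\pi V=\mathcal T^\pi V+\lambda_th(\pi),\qquad \mathcal T_tV=\max_\pi\mathcal T_t^\pi V.
$$

For $t\ge1$, the scheme computes

$$
\pi_t\in\arg\max_\pi\mathcal T_t^\pi V_{t-1},\qquad V_t=(\mathcal T_t^{\pi_t})^mV_{t-1}.
$$

When $m=\infty$, $V_t$ is the fixed point of $\mathcal T_t^{\pi_t}$, and we use the conventions $\gamma^m=0$ and $\gamma^{m\cdot0}=1$. The *regret* and the *value error* are

$$
R_N=\|V^*-V^{\pi_N}\|_\infty,\qquad E_N=\|V_N-V^*\|_\infty.
$$

**Entropy regularizer.** All our lower bounds use $h=\mathrm{Ent}/\log A$. The temperature is then $\tau_t=\lambda_t/\log A$, so $\lambda_t$ is the uniform bound on the regularizer that appears in (1). In this case

$$
\pi_t(a|s)\propto e^{Q_{V_{t-1}}(s,a)/\tau_t},\qquad \mathcal T_tV(s)=\tau_t\log\sum_a e^{Q_V(s,a)/\tau_t}.
$$

A group of $k$ identical actions therefore behaves like one action with bonus $\tau_t\log k$.

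## 3 Worst-case error of reg-MPI algorithms

### 3.1 Arbitrary schedules

Let $c_t=(\lambda_t-\lambda_{t+1})_+$, and define

$$
F_N=H\lambda_N+H\sum_{t=1}^{N-1}\gamma^{N-t}c_t,
$$

$$
D_N=H\sum_{t=1}^{N-1}\big(\gamma^{N-t}-\gamma^{m(N-t)}\big)c_t,\qquad U_N=(1-\gamma^m)H\sum_{t=1}^N\gamma^{m(N-t)}\lambda_t.
$$

The quantity $D_N$ will control underestimation of $V^*$, and $U_N$ will control overestimation. Summation by parts gives

$$
U_N+D_N\le F_N-H\gamma^{mN}\lambda_1, \tag{2}
$$

with equality for nonincreasing schedules.

**Theorem 1 (Reg-MPI upper bound).** *For every MDP, every $V_0$, every schedule and every $1\le m\le\infty$,*

$$
R_N\le F_N+2H\gamma^NE_0,\qquad E_N\le\max(U_N,D_N)+2H\gamma^NE_0.
$$

The last term is the classical contribution of the initial value, as in (1). To isolate the effect of regularization, we now take $V_0=V^*$.

**Theorem 2 (Matching lower bound).** *Fix $\gamma$, $1\le m\le\infty$, $N\ge2$, $A\ge3$ and positive temperatures $\tau_1,\dots,\tau_N$. Set $\lambda_t=\tau_t\log A$, $\bar\tau=\max_t\tau_t$ and*

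$$
\varepsilon_A=2H\bar\tau\big(4+\log(H^2\log A)\big).
$$

*There is a finite deterministic MDP with at most $A$ actions per state on which entropy regularized MPI, started from $V_0=V^*$, satisfies*

$$
R_N\ge F_N-\varepsilon_A,\qquad E_N\ge\max(U_N,D_N)-\varepsilon_A.
$$

*For fixed $\lambda_1,\dots,\lambda_N$, we have $\varepsilon_A\to0$ as $A\to\infty$. Hence, over all $A$ and all finite MDPs started from $V^*$,*

$$
\sup R_N=F_N,\qquad \sup E_N=\max(U_N,D_N).
$$

Many actions are needed only to remove the additive term. With three actions, $\varepsilon_A$ is of order $\bar\tau H\log H$, while $F_N$ can be of order $\bar\tau H^2$.

**The cost of reheating.** The definition of $F_N$ gives $F_1=H\lambda_1$ and $F_{t+1}=\gamma F_t+\lambda_{t+1}+\gamma H(\lambda_{t+1}-\lambda_t)_+$. With $\lambda_0=0$, this yields

$$
F_N=\sum_{t=1}^N\gamma^{N-t}\big(\lambda_t+\gamma H(\lambda_t-\lambda_{t-1})_+\big). \tag{3}
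$$

For a nonincreasing schedule, (3) equals $\sum_t\gamma^{N-t}\lambda_t+H\gamma^N\lambda_1$. In general, $F_N$ is not monotone in the schedule. Halving a constant temperature at every second iteration multiplies the long-run worst-case regret by a factor of order $H$. So no bound that is monotone in the $\lambda_t$, as (1) is, can be sharp for all schedules.

### 3.2 Random schedules

The MDP in Theorem 2 is built with knowledge of the schedule. One might hope that unpredictable fluctuations average out.

Let the temperatures $\tau_t$ be i.i.d. with law $\mu$, and assume that the support of $\mu$ has endpoints $0<\tau_-<\tau_+<\infty$. The MDP may depend on $\mu$, but not on the realised temperatures or on $N$. By Theorem 1, any constant temperature in $[\tau_-,\tau_+]$ has long-run regret at most $H\tau_+\log A$.

**Theorem 3 (Random temperatures).** *There are constants $c,C,H_0>0$, depending only on $\mu$, such that the following holds for entropy regularized MPI whenever $H\ge H_0$.*

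*(A) **Averaging for $m=1$.** For every MDP and every $V_0$,*

$$
\limsup_{N\to\infty}\mathbb E R_N\le\Big(H\tau_++2H^{3/2}(\tau_+-\tau_-)\sqrt{\log(S+1)}\Big)\log A.
$$

*There is an MDP with three states and two actions on which $\liminf_N\mathbb ER_N\ge cH^{3/2}$ for every $V_0$.*

*(B) **No averaging for $2\le m\le\infty$.** For each such $m$, there is a deterministic MDP with at most $CH$ states, at most $C\log H$ actions and $|r|\le CH$ such that, for every $V_0$ and all sufficiently large $N$,*

$$
\mathbb P\big(R_N\ge cH^2/\log^2H\big)\ge1-1/H.
$$

*If $m\le cH/\log H$, three actions suffice and the regret bound improves to $cH^2$. If $m\ge H$, it improves to $cH^2/\log H$.*

Dividing all rewards and temperatures by $CH$ leaves the policies unchanged. For $m=2$, this gives an MDP with rewards in $[-1,1]$ and a range of temperatures of order $1/H$. Every constant temperature in that range has long-run regret $O(1)$. Random temperatures from the same range have regret $\Omega(H)$, a constant fraction of the largest possible regret.

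**Why a second evaluation step matters.** Consider a state $x_0$ that chooses between two cycles of length two, only one of which carries entropy. Two-step evaluation updates the values at $x_0$ and at its successors through separate recursions.

In the recursion for the successors, the choice of cycle is rewarded at the temperature on which that choice was based. In the recursion for $x_0$, it is rewarded at the next, independent temperature. The difference has positive mean and accumulates to order $H$.

The actions of $x_0$ thus keep promising order $H$ more than they deliver. Copies of these actions at other states are then preferred to an action that truly gains order $H$ per step.

### 3.3 Conservative value iteration

The second scheme studied in [1] is conservative value iteration [8]. It takes the Boltzmann policy of $Q_{t-1}$ at temperature $\tau_t$ and computes

$$
v_t=\tau_t\log\sum_ae^{Q_{t-1}(\cdot,a)/\tau_t},\qquad Q_t=Q_{v_t}+\alpha(Q_{t-1}-v_t).
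$$

For $0\le\alpha<1$, a change of variables of the kind used in [8, 9] transfers our results. Let $W_t$ be the iterates of soft value iteration at temperatures $(1-\alpha)\tau_t$. Suppose that

$$
Q_{t-1}=\frac{Q_{W_{t-1}}-\alpha W_{t-1}}{1-\alpha}.
$$

Then $v_t=(W_t-\alpha W_{t-1})/(1-\alpha)$, and substitution shows that $Q_t$ has the same form. From an initialization of this form, the two schemes therefore generate the same policies. In particular, for $W_0=V^*$, the exact worst-case regret of conservative value iteration is $(1-\alpha)F_N$.

## 4 Examples

The following values come directly from the formula for $F_N$.

| Schedule $\lambda_t$ | Exact worst-case regret from $V_0=V^*$ |
|---|---|
| $\lambda$ | $H\lambda$ |
| $\rho^t$, with $0<\rho<1$ and $\rho\ne\gamma$ | $\rho\,\dfrac{\rho^N-\gamma^N}{\rho-\gamma}+\rho H\gamma^N$ |
| $\gamma^t$ | $(N+\gamma H)\gamma^N$ |
| $2\lambda,\lambda,2\lambda,\lambda,\dots$ | tends to $H\lambda+\dfrac{\gamma}{1+\gamma}H^2\lambda$ along even $N$ |

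**Geometric schedules.** The three rates $\rho^N$, $N\gamma^N$ and $\gamma^N$ of [1, Theorem 2] are attained in the worst case at every depth $m$. By (2), this holds for the value error as well as the regret.

**The critical ratio.** The rate $O(N\gamma^N)$ is stated in [1] under the condition $\limsup\lambda_N/\lambda_{N-1}=\gamma$. That condition is not sufficient. Take $\lambda_t=t\gamma^t$, $m=1$ and a single state with $A$ identical actions. From $V_0=V^*$, the error is $E_N=\gamma^NN(N+1)/2$. The condition $\lambda_t=O(\gamma^t)$ is sufficient, by Theorem 1.

**Oscillating schedules.** For the last row and $m=1$, we have $D_N=0$, and the value error is at most $2H\lambda$. For fixed $m\ge2$, the long-run worst-case value error is asymptotic to $(1-1/m)H^2\lambda/2$ as $\gamma\to1$.

## 5 Related works

The closest work is [1], whose bound (1) we replace by exact expressions. The proof of Theorem 1 uses the Bellman residual decomposition of Scherrer et al. [3]. The additional observation is that the regularized residual is driven only by *changes* of the weight.

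Tight examples for approximate dynamic programming are due to Bertsekas and Tsitsiklis [4, Example 6.4] for policy iteration, Scherrer and Lesner [5] for value iteration, and Lesner and Scherrer [6] for all $m$. The chain in our proof of Theorem 2 follows their idea of misleading one new state per iteration. Their errors are inserted at chosen states and times. Our constructions differ in three ways: (1) no error is inserted, (2) the schedule is prescribed, and (3) in Theorem 3 its realisation is unknown when the MDP is built.

Hiding a good action behind a stream of apparent improvements is an idea from the lower bounds of Friedmann [13] and Fearnley [12] for exact policy iteration. Our construction for large $m$ adapts their deceleration lane, with the temperature performing the resets. The construction for small $m$ uses the separate mechanism described in Section 3.2.

For KL regularized value iteration, Vieillard et al. [9] prove that errors are averaged. Kitamura et al. [10] allow a varying KL coefficient, and the total variation of its inverse appears in their upper bound. That result concerns a different regularizer and $m=1$. Johnson et al. [14] prove that the rate $\gamma^N$ is optimal for policy mirror descent, which concerns the initial error.

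Müller and Cayci [11] show that, on a fixed finite MDP, the regret of the regularized optimal policy is exponentially small in the inverse temperature. Their exponent depends on the MDP, while our bounds are uniform over MDPs. To our knowledge, neither the exact formulas of Theorem 2 nor the separation in Theorem 3 has appeared before.

## 6 Conclusion

Treating regularization as an arbitrary error is pessimistic for monotone schedules. For fluctuating schedules, a regret of order $H^2$ does occur, and for $m\ge2$ independent noise is enough to cause it, up to logarithmic factors.

These are worst-case statements. The MDP in Theorem 2 depends on $N$, and the small-$m$ construction in Theorem 3 uses cycles of length $m$. We have not determined whether the logarithmic losses for large $m$ are necessary.

## A Proofs

Write $P_t=P^{\pi_t}$ and $h_t=h(\pi_t)$. Define the residual $b_t=V_{t-1}-\mathcal T_tV_{t-1}$.

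**Lemma 1.** *For every $t\ge1$,*

$$
V_t=\mathcal T_tV_{t-1}-\sum_{j=1}^{m-1}(\gamma P_t)^jb_t, \tag{4}
$$

$$
V^{\pi_t}=\mathcal T_tV_{t-1}-\sum_{j\ge1}(\gamma P_t)^jb_t-\lambda_t\sum_{j\ge0}(\gamma P_t)^jh_t, \tag{5}
$$

$$
b_{t+1}\le(\gamma P_t)^mb_t+(\lambda_t-\lambda_{t+1})h_t. \tag{6}
$$

*Equality holds in (6) at every state where $\pi_{t+1}$ and $\pi_t$ agree.*

*Proof.* The operator $\mathcal T_t^{\pi_t}$ is affine with linear part $\gamma P_t$, so

$$
(\mathcal T_t^{\pi_t})^jV_{t-1}-(\mathcal T_t^{\pi_t})^{j+1}V_{t-1}=(\gamma P_t)^jb_t.
$$

Summing over $1\le j<m$ gives (4). Summing over all $j\ge1$ gives the regularized value of $\pi_t$, and subtracting the discounted bonus gives (5). Finally,

$$
b_{t+1}\le V_t-\mathcal T_{t+1}^{\pi_t}V_t=V_t-\mathcal T_t^{\pi_t}V_t+(\lambda_t-\lambda_{t+1})h_t,
$$

and $V_t-\mathcal T_t^{\pi_t}V_t=(\gamma P_t)^mb_t$. The inequality is an equality wherever $\pi_t$ attains the maximum in $\mathcal T_{t+1}V_t$. ∎

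### A.1 Upper bound for arbitrary schedules (Theorem 1)

Set $\beta_1=(1+\gamma)E_0$ and $d_0=E_0$, and define

$$
\beta_{t+1}=\gamma^m\beta_t+c_t,\qquad \omega_t=(\gamma-\gamma^m)H\beta_t,\qquad d_t=\gamma d_{t-1}+\omega_t.
$$

**Step 1: residual and underestimation.** Since $h\ge0$, we have $\mathcal T_tV\ge\mathcal T^*V$. Thus $b_1\le\beta_1$, and (6) gives $b_t\le\beta_t$ for all $t$.

If $V^*-V_{t-1}\le d_{t-1}$, then $V^*-\mathcal T_tV_{t-1}\le\gamma d_{t-1}$, and (4) gives $V^*-V_t\le d_t$. By induction, both inequalities hold for all $t$.

**Step 2: regret.** Let

$$
\Phi_t=\gamma d_{t-1}+\gamma H\beta_t=d_t+\gamma^mH\beta_t.
$$

By (5), $R_N\le\Phi_N+H\lambda_N$. Moreover, $\Phi_1=2\gamma HE_0$ and $\Phi_{t+1}=\gamma\Phi_t+\gamma Hc_t$. Hence

$$
\Phi_N+H\lambda_N=F_N+2H\gamma^NE_0. \tag{7}
$$

**Step 3: value error.** Expanding $\beta_N$ in $d_N=\Phi_N-\gamma^mH\beta_N$ gives $d_N\le D_N+2H\gamma^NE_0$, with equality when $E_0=0$.

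For every constant $u$ and policy $\pi$, we have $\mathcal T_t^\pi(V^*+u)\le V^*+\gamma u+\lambda_t$. Iterating gives $V_N-V^*\le U_N+\gamma^{mN}E_0$. ∎

### A.2 Lower bound for arbitrary schedules (Theorem 2)

Keep the notation of A.1 with $E_0=0$. Then $\beta_1=0$ and $d_t=D_t$. Set

$$
\Lambda=\bar\tau\log A,\quad K=\log(H^2\log A),\quad \eta=K\bar\tau,\quad \zeta=\eta+4\bar\tau,\quad k=\lfloor A/2\rfloor.
$$

We have $\varepsilon_A=2H\zeta$, $e^{-K}H^2\Lambda=\bar\tau$ and $\log k\ge\log A-\log3$.

For $t\le N$, the recursions give

$$
\beta_t\le\frac{\Lambda}{1-\gamma^m},\qquad \omega_t\le\gamma H\Lambda,\qquad D_t\le\gamma H^2\Lambda,\qquad F_N\le H^2\Lambda.
$$

Each operator $\mathcal T_t^\pi$ preserves the inequality $V\le V^*+H\Lambda$. Together with $V_{t-1}\ge V^*-D_{t-1}$, this gives

$$
w_t:=V_{t-1}-(\mathcal T_t^{\pi_t})^{m-1}V_{t-1}\ge-H^2\Lambda. \tag{8}
$$

Note that $w_t=\sum_{j=0}^{m-2}(\gamma P_t)^jb_t$, so (4) reads $V_t=\mathcal T_tV_{t-1}-\gamma P_tw_t$.

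We build the MDP in stages. No action leads to a state added at a later stage. New rewards can therefore be defined from the iterates on the existing states, which the additions do not change. Every state will have an infinite path of zero rewards, so $V^*\ge0$.

**Step 1: states with the largest possible residual.** Let $B_1=\{z_1\}$, where $z_1$ is absorbing and has one action. For $2\le t\le N$, define $B_t$ as follows.

- If $m<\infty$, $B_t$ is a path of $m$ states that starts at $z_t$ and leads into $z_{t-1}$.
- If $m=\infty$, $B_t$ consists of one absorbing state $z_t$.

All rewards in these sets are zero. Each state of $B_t$ has $A$ identical actions if $c_{t-1}>0$, and one action otherwise.

On these states the policy never changes, so (6) is an equality. For finite $m$, taking $m$ steps from $B_t$ leads to $B_{t-1}$. Induction from $b_1(z_1)=0$ shows that $b_t=\beta_t$ on $B_t$. Therefore

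$$
\gamma w_t(z_t)=\omega_t,\qquad V_{t-1}(z_t)-V_t(z_t)=(1-\gamma^m)H\beta_t. \tag{9}
$$

**Step 2: a chain that accumulates the losses.** Put $x_0=z_1$. For $t=1,\dots,N$, add a state $x_t$ with two actions. The action *down* leads to $x_{t-1}$ with reward zero. The action *exit* leads to $z_t$, with its reward chosen so that

$$
Q_{V_{t-1}}(x_t,\text{exit})=\gamma V_{t-1}(x_{t-1})+\eta.
$$

Then $p=\pi_t(\text{down}\,|\,x_t)\le e^{-K}$, and

$$
\mathcal T_tV_{t-1}(x_t)\le\gamma V_{t-1}(x_{t-1})+\eta+\bar\tau\log2.
$$

By (8) and (9),

$$
\gamma P_tw_t(x_t)\ge(1-p)\omega_t-p\gamma H^2\Lambda\ge\omega_t-pH^2\Lambda\ge\omega_t-\bar\tau.
$$

Thus $V_t(x_t)\le\gamma V_{t-1}(x_{t-1})-\omega_t+\zeta$. Since $V_0(x_0)=0$, we obtain

$$
V_t(x_t)\le-D_t+H\zeta\qquad(0\le t\le N). \tag{10}
$$

As $V^*\ge0$, this proves $E_N\ge D_N-H\zeta$.

Also add an isolated absorbing state with $A$ identical actions of reward zero. Its value error is exactly $U_N$. This proves the claim about $E_N$.

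**Step 3: a state that turns the residual into regret.** Let $k'=k$ if $c_{N-1}>0$, and $k'=1$ otherwise. Add a state $y$ with two groups of actions:

- $k'$ actions *exit*, which lead to $z_{N-1}$ with reward zero;
- $k$ actions *stay*, which lead back to $y$ with reward $\rho$.

Define

$$
u=\tau_N\log k'+\gamma V_{N-1}(z_{N-1}),\qquad v=\tau_{N-1}\log k'+\gamma V_{N-1}(z_{N-1})+\gamma^m\beta_{N-1}.
$$

The choice of $k'$ gives $v-u\ge\beta_N-\bar\tau\log3$. Whatever $\rho$ is, (4) and the bound $b_{N-1}\le\beta_{N-1}$ give

$$
V_{N-1}(y)\ge\tau_{N-1}\log k'+\gamma V_{N-2}(z_{N-1})-\omega_{N-1}=v,
$$

where the equality uses (9).

Choose $\rho=u+\eta-\tau_N\log k-\gamma v$. The total probability $p$ of exiting $y$ under $\pi_N$ then satisfies $p/(1-p)\le e^{-K}$.

Exiting has unregularized value zero, so $V^{\pi_N}(y)=(1-p)(\rho+\gamma V^{\pi_N}(y))$. Theorem 1 gives $-V^{\pi_N}(y)\le F_N\le H^2\Lambda$. Hence

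$$
(1-\gamma)V^{\pi_N}(y)=\rho-\frac p{1-p}V^{\pi_N}(y)\le\rho+\bar\tau\le(1-\gamma)v-\beta_N-\lambda_N+\zeta,
$$

where we used $1+2\log3<4$. It follows that

$$
V_{N-1}(y)-V^{\pi_N}(y)\ge H(\beta_N+\lambda_N-\zeta). \tag{11}
$$

**Step 4: joining the two losses.** Add a state $x'$. One action leads to $x_{N-1}$ with reward zero. Another $k$ actions lead to $y$ with reward $\rho'$, where

$$
\rho'+\tau_N\log k+\gamma V_{N-1}(y)=\gamma V_{N-1}(x_{N-1})+\eta.
$$

Under $\pi_N$, the first action has probability $p'\le e^{-K}$. By (10), (11) and (7),

$$
\begin{aligned}
-\rho'-\gamma V^{\pi_N}(y)&\ge\lambda_N-\zeta+\gamma(D_{N-1}-H\zeta)+\gamma H(\beta_N+\lambda_N-\zeta)\\
&=F_N-(2H-1)\zeta.
\end{aligned}
$$

We have $V^*(x')\ge0$ and $V^*(x')\ge\gamma V^{\pi_N}(x_{N-1})$. Since $p'F_N\le\bar\tau$, we conclude that

$$
V^*(x')-V^{\pi_N}(x')\ge(1-p')\big(F_N-(2H-1)\zeta\big)\ge F_N-2H\zeta.\qquad∎
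$$

### A.3 Random temperatures with $m=1$ (Theorem 3(A))

From now on, the constants $c$ and those in $O(\cdot)$ depend only on $\mu$, and $c$ may change from line to line. We take $H$ large in terms of $\mu$. We then take the iteration numbers large in terms of the MDP and $V_0$. A probability is *negligible* if it is at most $e^{-c\sqrt H}$.

We use the bounded differences inequality [15]. Let $f$ be a function of independent variables. Suppose that changing the $i$th variable changes $f$ by at most $a_i$, and put $\nu=\sum_ia_i^2$. Then, for $u\in\mathbb R$ and $x>0$,

$$
\mathbb Ee^{u(f-\mathbb Ef)}\le e^{u^2\nu/8},\qquad \mathbb P(f\le\mathbb Ef-x)\le e^{-2x^2/\nu}. \tag{12}
$$

**Upper bound.** For $m=1$, we have $d_t=\gamma^tE_0$ and $b_N=V_{N-1}-V_N$. By (5),

$$
R_N\le\gamma^NE_0+H\max_s(b_N(s))_++H\tau_+\log A.
$$

The vector $\mathcal T_N\cdots\mathcal T_2V_0$ has the same law as $V_{N-1}$. Its distance from $V_N$ is at most $\gamma^{N-1}\|\mathcal T_1V_0-V_0\|_\infty$. Hence $\mathbb Eb_N\to0$.

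Let $a=(\tau_+-\tau_-)\log A$. Changing $\tau_t$ changes $V_N$ by at most $\gamma^{N-t}a$. Thus (12) applies to each $b_N(s)$ with

$$
\nu\le a^2+\frac{4a^2}{1-\gamma^2}\le5Ha^2.
$$

By Jensen's inequality,

$$
\mathbb E\max_s\big(b_N(s)-\mathbb Eb_N(s)\big)_+\le\inf_{u>0}\Big(\frac{\log(S+1)}u+\frac{5Ha^2u}8\Big)\le2a\sqrt{H\log(S+1)}.
$$

This proves the upper bound.

**Lower bound.** Take a cycle on two states $s,s'$ with zero rewards. Give $s$ two identical actions and $s'$ one action. Add a state $y$ that can *exit* to $s$ with reward zero or *stay* with reward $-\sqrt H$. Then $V^*=0$.

Since $V_{N-1}(y)\ge\gamma V_{N-2}(s)$,

$$
Q_{V_{N-1}}(y,\text{stay})-Q_{V_{N-1}}(y,\text{exit})\ge Z_N-\sqrt H,
$$

where $Z_N=\gamma^2V_{N-2}(s)-\gamma V_{N-1}(s)$.

We have $V_t(s)=\tau_t\log2+\gamma^2V_{t-2}(s)$. Hence $Z_N$ converges in law to $Z=\log2\sum_{j\ge1}(-\gamma)^j\tau_j$. This sum has bounded independent terms, mean $O(1)$ and variance of order $H$. The Lindeberg central limit theorem gives $\mathbb P(Z>2\sqrt H)\ge c$ for large $H$.

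When $Z_N>2\sqrt H$, the exit probability $p$ is negligible. The regret at $y$ is then

$$
\frac{(1-p)\sqrt H}{1-\gamma+\gamma p}\ge\frac{H^{3/2}}2.\qquad∎
$$

### A.4 Random temperatures with $m\ge2$ (Theorem 3(B))

We build a *core* MDP with a distinguished state $x_0$, and write

$$
M_t=\mathcal T_tV_{t-1}(x_0).
$$

We then attach a chain $x_1,\dots,x_n$, where $n=\lceil H\rceil$. Each $x_k$ has a copy of every action of $x_0$, with the same reward and successor. It also has an action *down*, which leads to $x_{k-1}$ with reward $g$. The chain does not affect the iterates on the core.

**Lemma 2.** *Suppose that the core has $O(\log H)$ actions per state, rewards of size $O(H)$ and $|V^*(x_0)|=O(H)$. Suppose also that $\sqrt H\le g=O(H)$. For large $H$ and then large $N$, the condition*

$$
M_{t+1}-\gamma V_t(x_0)\ge3g\qquad\text{for all }N-n\le t<N \tag{13}
$$

*implies $R_N\ge gH/2$.*

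*Proof.* At all sufficiently late iterations, the value iterates and the intermediate evaluation vectors have size $O(H^2)$. We prove by induction on $k$ that

$$
V_{N-n+k}(x_k)\le V_{N-n+k}(x_0)+g.
$$

The case $k=0$ is immediate. For $k\ge1$, put $t=N-n+k-1$. The induction hypothesis and (13) give

$$
Q_{V_t}(x_k,\text{down})\le2g+\gamma V_t(x_0)\le M_{t+1}-g.
$$

So $p=\pi_{t+1}(\text{down}\,|\,x_k)\le e^{-g/\tau_+}$ is negligible.

Conditionally on not choosing *down*, the policy at $x_k$ equals the policy at $x_0$. The chain rule for entropy therefore gives

$$
V_{t+1}(x_k)=(1-p)V_{t+1}(x_0)+p\,O(H^2)+\tau_{t+1}\mathrm{Ent}(p,1-p)\le V_{t+1}(x_0)+O(1).
$$

This completes the induction.

For $k=n$, the argument shows that $\pi_N(\text{down}\,|\,x_n)$ is negligible. Hence $V^{\pi_N}(x_n)\le V^*(x_0)+O(1)$. On the other hand, going down the whole chain gives $V^*(x_n)\ge(1-\gamma^n)Hg+\gamma^nV^*(x_0)$. Since $\gamma^n\le1/e$,

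$$
R_N\ge(1-\gamma^n)\big(Hg-V^*(x_0)\big)-O(1)\ge gH/2.\qquad∎
$$

It remains to build cores that satisfy (13) with probability at least $1-1/H$. Set

$$
\theta=\min\Big(\frac{3\tau_-}2,\frac{\tau_-+\tau_+}2\Big),\qquad \delta=\frac{\theta-\tau_-}2.
$$

There is $q>0$ such that each of the events $\{\tau_t\le\theta-\delta\}$ and $\{\tau_t\ge\theta+\delta\}$ has probability at least $q$.

A *sensor* is a state with two identical actions of reward $-\theta\log2$. Its regularized one-step reward at iteration $t$ is $(\tau_t-\theta)\log2$.

#### Case 1: $2\le m\le c_0H/\log H$

The small constant $c_0$ is fixed in Step 3.

The state $x_0$ has two actions of reward zero. Each leads along its own path of $m-1$ states back to $x_0$. The first path consists of states with one action and reward zero. The second consists of sensors. All rewards in the core are $O(1)$, so $V^*$ and the late iterates are $O(H)$ on it.

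**Step 1: two recursions.** Let

$$
\kappa=\log2\sum_{j=1}^{m-1}\gamma^j,\qquad \xi_t=\kappa(\tau_t-\theta).
$$

Since $2\le m\le H$, we have $cm\le\kappa\le m$.

An $m$-step evaluation that starts at the first state of either path makes its last step at $x_0$. For $t\ge1$, the two entries of $Q_{V_t}(x_0,\cdot)$ are therefore $\gamma^mM_t$ and $\gamma^mM_t+\xi_t$. So $\pi_{t+1}$ chooses the sensor path with probability

$$
p_{t+1}=\sigma(\xi_t/\tau_{t+1}),\qquad \sigma(x)=\frac1{1+e^{-x}}.
$$

An $m$-step evaluation that starts at $x_0$ returns to $x_0$. Writing $e_{t+1}=\tau_{t+1}\mathrm{Ent}(p_{t+1},1-p_{t+1})$, we obtain

$$
\begin{aligned}
M_{t+1}&=\gamma^mM_t+p_{t+1}\xi_t+e_{t+1},\\
V_{t+1}(x_0)&=\gamma^mV_t(x_0)+p_{t+1}\xi_{t+1}+e_{t+1}.
\end{aligned}
$$

The difference $G_t=M_t-V_t(x_0)$ thus satisfies

$$
G_{t+1}=\gamma^mG_t+X_{t+1},\qquad X_{t+1}=\sigma(\xi_t/\tau_{t+1})(\xi_t-\xi_{t+1}).
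$$

The first recursion and $1-\gamma^m\le m/H$ give $|M_{t+1}-M_t|=O(m)$ for large $t$. Hence

$$
M_{t+1}-\gamma V_t(x_0)\ge G_t-O(m). \tag{14}
$$

**Step 2: the increments have positive mean.** Let $\tau,\tau'$ be independent with law $\mu$, and put $\xi=\kappa(\tau-\theta)$ and $\xi'=\kappa(\tau'-\theta)$. By exchangeability,

$$
\mathbb EX_t=\tfrac12\,\mathbb E\Big[(\xi-\xi')\big(\sigma(\xi/\tau')-\sigma(\xi'/\tau)\big)\Big].
$$

The integrand is nonnegative, because $\sigma$ is increasing, $\theta<2\tau_-$ and

$$
\frac\xi{\tau'}-\frac{\xi'}\tau=(\xi-\xi')\,\frac{\tau+\tau'-\theta}{\tau\tau'}.
$$

With probability at least $q^2$, we have $\tau\ge\theta+\delta$ and $\tau'\le\theta-\delta$. On this event the integrand is at least $2\kappa\delta\big(\sigma(\kappa\delta/\tau_+)-\tfrac12\big)$. Therefore $\mathbb EX_t\ge10c_1m$, for some $c_1>0$ that depends only on $\mu$.

**Step 3: concentration.** We have

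$$
G_t=\gamma^{m(t-1)}G_1+Y_t,\qquad Y_t=\sum_{i=0}^{t-2}\gamma^{mi}X_{t-i}.
$$

The first term tends to zero uniformly over the temperatures. For large $t$, Step 2 gives $\mathbb EY_t\ge9c_1H$.

Each temperature enters at most two consecutive increments, and $|X_t|=O(m)$. Also $1-\gamma^m\ge m/(2H)$. Thus (12) applies to $Y_t$ with $\nu=O(mH)$, and

$$
\mathbb P(Y_t\le4c_1H)\le e^{-cH/m}.
$$

Choose $c_0$ so that this probability is at most $H^{-3}$. Since $m=o(H)$, a union bound and (14) show that (13) holds with $g=c_1H$, with probability at least $1-1/H$.

Lemma 2 then gives $R_N\ge c_1H^2/2$. The MDP has $2m-1+n$ states and at most three actions per state.

#### Case 2: $c_0H/\log H<m\le\infty$

Set $L=\lfloor\min(m,H)/2\rfloor$, and for this case define

$$
\kappa=\log2\sum_{j=0}^{L-1}\gamma^j,\quad \Delta=\frac{\kappa\delta}2,\quad \ell=\Big\lceil\frac{3\log H}q\Big\rceil,\quad \epsilon=\frac\Delta{4\ell},\quad \eta=\sqrt H.
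$$

Then $\epsilon\ge c\min(m,H)/\log H\ge cH/\log^2H$. In particular, $\ell=o(\eta)$ and $\eta=o(\epsilon)$.

The core consists of the following states.

- The state $y_0^0$ is absorbing, with one action of reward zero.
- The state $y_0^1$ starts a path of $L$ sensors that leads to $y_0^0$.
- For $i\in\{0,1\}$ and $1\le j\le\ell$, the state $y_j^i$ has two actions. *Follow* leads to $y_{j-1}^i$ with reward $-\eta$. *Quit* leads to $y_0^{1-i}$ with reward $-\Delta$. These states form *lane $i$*.
- For $i\in\{0,1\}$ and $0\le j\le\ell$, the state $x_0$ has an action $(i,j)$ that leads to $y_j^i$ with reward $j\epsilon$.

Adding a constant to $V_0$ changes no policy, so we may assume $V_0(y_0^0)=0$. Every trajectory in the core reaches $y_0^0$ within $L+\ell+1\le m$ steps. Evaluation is therefore exact on the core, that is, $V_t=\mathcal T_t^{\pi_t}V_t$ there for $t\ge1$.

All these values are $O(H)$, and so is $V^*$ on the core. Multiplying any of them by $\gamma$ changes it by $O(1)$. We have

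$$
V_t(y_0^0)=0,\qquad V_t(y_0^1)=\kappa(\tau_t-\theta).
$$

Write $J_t^i=-\Delta+\gamma V_t(y_0^{1-i})$ for the value of *quit* in lane $i$. For $j\ge1$, say that $y_j^i$ *quits at $t$* if $\pi_t(\text{follow}\,|\,y_j^i)\le e^{-\eta/(2\tau_+)}$. The Bellman equation and the Boltzmann formula give two facts.

(a) If $y_j^i$ quits at $t$, then $V_t(y_j^i)\le J_t^i+O(1)$.

(b) If $V_t(y_{j-1}^i)\le J_t^i+O(\ell)$, then $Q_{V_t}(y_j^i,\text{follow})\le J_t^i-\eta/2$, so $y_j^i$ quits at $t+1$.

**Step 1: the temperature resets the lanes.** Call $t$ a *reset* of lane $i$ if

$$
V_t(y_0^i)\le V_t(y_0^{1-i})-2\Delta.
$$

For lane 0 this means $\tau_t\ge\theta+\delta$. For lane 1 it means $\tau_t\le\theta-\delta$.

At a reset, $V_t(y_0^i)\le J_t^i+O(1)$. For every $j\ge1$, we also have

$$
V_t(y_j^i)\le\max\big(J_t^i,V_t(y_{j-1}^i)\big)+O(1).
$$

Hence $V_t(y_j^i)\le J_t^i+O(\ell)$ for all $j$, and by (b) the whole lane quits at $t+1$. Repeated use of (a) and (b) shows that $y_j^i$ quits at $t+d$ whenever $1\le d\le j$. So the last state $y_\ell^i$ quits at each of the $\ell$ iterations after a reset.

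**Step 2: a better action keeps appearing.** Suppose that both $y_\ell^0$ and $y_\ell^1$ quit at $t-1$. Let $a=\max_iV_{t-1}(y_0^i)\ge0$, and call the action $(i,j)$ *live* if

$$
V_{t-1}(y_j^i)\ge a-\Delta/2.
$$

One of the actions $(i,0)$ has $Q_{V_{t-1}}$-value $\gamma a$. An action that is not live has $Q_{V_{t-1}}$-value at most

$$
\ell\epsilon+\gamma(a-\Delta/2)\le\gamma a-\Delta/8.
$$

Thus $\pi_t(\cdot\,|\,x_0)$ puts negligible mass on the actions that are not live.

Let $(i,j)$ be live. Since $J_{t-1}^i\le a-\Delta$, we have $V_{t-1}(y_j^i)\ge J_{t-1}^i+\Delta/2$. By (a), this forces $j<\ell$.

At $y_{j+1}^i$, the $Q_{V_{t-1}}$-value of *follow* exceeds that of *quit* by at least $\Delta/2-O(\eta)$. So $\pi_t$ chooses *quit* there with negligible probability, and

$$
V_t(y_{j+1}^i)\ge V_t(y_j^i)-O(\eta).
$$

It follows that

$$
M_{t+1}\ge Q_{V_t}\big(x_0,(i,j+1)\big)\ge Q_{V_t}\big(x_0,(i,j)\big)+\epsilon-O(\eta).
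$$

Average this inequality over $\pi_t(\cdot\,|\,x_0)$. The actions that are not live contribute $o(1)$, and the entropy bonus at $x_0$ is $O(\log\ell)$. The Bellman equation gives

$$
M_{t+1}-\gamma V_t(x_0)\ge\epsilon-O(\eta)\ge3\epsilon/4.
$$

**Step 3: conclusion.** A given window of $\ell$ iterations contains no reset of a given lane with probability at most $(1-q)^\ell\le H^{-3}$. Take a union bound over the two lanes and the $n$ values of $t$ in (13). By Steps 1 and 2, (13) holds with $g=\epsilon/4$, with probability at least $1-1/H$.

Lemma 2 then gives

$$
R_N\ge\frac{\epsilon H}8\ge\frac{cH\min(m,H)}{\log H}.
$$

This is at least $cH^2/\log^2H$ throughout Case 2, and at least $cH^2/\log H$ when $m\ge H$. The MDP has $O(H)$ states, at most $2\ell+3$ actions per state and rewards of size $O(H)$. ∎
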